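\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\GM}{GM}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

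\title{TileKron: Quantization with the Full Hessian\\ and the Optimal Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well neural network weights can be quantized when the full Hessian is available only through Hessian--vector products.
Two-sided adaptive rounding replaces this Hessian by a Kronecker product, which multiplies the distortion by a mismatch factor that can be arbitrarily large.
We introduce TileKron, an integer rounding algorithm that reduces this factor to $1+\eps$.
If the Kronecker approximation is accurate up to a factor $\kappa$, then TileKron uses $\tilde\Oh(\sqrt\kappa/\eps)$ Hessian--vector products, with cubic additional work per product and quadratic memory.
We then consider all quantizers, with arbitrary codebooks and unlimited computation.
For Gaussian weights in high dimension, we give an exact formula for the best rate--distortion tradeoff attainable with $q$ passes of Hessian--vector products, in terms of the spectrum of the Hessian.
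At condition number $\kappa$, the worst-case high-rate gap to the Shannon limit is $\Theta(\log(1+\sqrt\kappa/q))$ bits per weight.
Thus $\Theta(\sqrt\kappa/\eps)$ passes are necessary and sufficient to come within $\eps$ bits of the limit.
\end{abstract}

\section{Introduction}

Post-training quantization replaces a weight matrix $W\in\R^{m\times n}$ by a matrix $V$ that has a short description.
Write $N=mn$, $w=\vecop(W)$ and $v=\vecop(V)$.
To second order, the damage to the network is $(v-w)^TH(v-w)$, where $H\in\R^{N\times N}$ is the Hessian of the loss.
For a $4096\times4096$ layer, $H$ has more than $10^{14}$ entries, so rounding algorithms work with a surrogate.
GPTQ \citep{frantar} uses $A\otimes I_m$, while BoA \citep{kim} and YAQA \citep{tseng} use a general Kronecker product $A\otimes B$.
FastKron \citep{fastkron} and GPTQ-2D \citep{chen} carry out the resulting two-sided rounding in cubic time.

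The surrogate has a price.
For standard Gaussian weights, distortion $D$ and rate $R$ always satisfy the Shannon bound $De^{2R}\ge|H|^{1/N}$.
\citet{waterkron} show that two-sided rounding with optimal scales (WaterKron) attains, at high rate,
\begin{equation}\label{eq:waterkron}
De^{2R}\to\frac{2\pi e}{12}\cdot\Phi\cdot|H|^{1/N},
\qquad
\Phi=\frac{\tr(H(A\otimes B)^{-1})/N}{|H(A\otimes B)^{-1}|^{1/N}}.
\end{equation}
The constant $2\pi e/12$ is the cost of scalar rounding.
The mismatch factor $\Phi$ is unbounded.
For example, if $H$ is diagonal and weights the entries of $W$ by a checkerboard of $1$ and $\kappa$ (with $m,n$ even), then the AM--GM and Hadamard inequalities give $\Phi\ge\sqrt\kappa/2$ for all $A,B$.

Although $H$ cannot be stored, it can be applied to a vector.
For the Fisher matrix $H=\E[aa^T\otimes bb^T]$, where $a$ is the layer input and $b$ the output gradient, we have $H\vecop(X)=\vecop\E[(b^TXa)\,ba^T]$.
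This takes one pass over the calibration data, and has the same order of cost as sending that data through the layer.
So we ask how many passes are needed to quantize as well as if $H$ were known, and what can be achieved with fewer.

\medskip\noindent\textbf{Contributions.}
We answer both questions.
\begin{enumerate}
\item We give an algorithm, \emph{TileKron}, which attains (\ref{eq:waterkron}) with $\Phi$ replaced by $1+\eps$ (Theorem~\ref{thm:tile}).
The Kronecker approximation serves only as a preconditioner, so its quality affects the running time and no longer the distortion guarantee.
The output is an integer matrix with one scale per tile, up to a two-sided rotation; see Table~\ref{tab:cost} for the costs.

\item We find the exact rate--distortion tradeoff of quantizers that make $q$ passes, for every $q$ and at every rate (Theorem~\ref{thm:exact}).
The lower bound holds for every codebook and every adaptive encoder, even if each pass multiplies $o(N)$ vectors.

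\item We show that at condition number $\kappa$, the worst-case high-rate gap to the Shannon limit after $q$ passes is $\log(1+\sqrt\kappa/q)$, up to absolute constants (Theorem~\ref{thm:law}).
In particular, the gap decays only like $1/q$, whereas the error in solving a linear system with $H$ decays exponentially in $q$.
\end{enumerate}

\noindent\textit{Related work.}
The bound $\frac{2\pi e}{12}|H|^{1/N}$ was attained for $H=A\otimes I_m$ by WaterSIC \citep{lifar,ordentlich} and for $H=A\otimes B$ by WaterKron.
\citet{harbuzova} prove that a codebook chosen without knowledge of $H$ can be near-optimal for all $H$; their encoder knows $H$ and searches the codebook exhaustively.
To our knowledge, the dependence on the number of Hessian--vector products has not been studied.

We borrow several ideas.
Two-sided random rotations are from QuIP \citep{chee}, and quantizing a group of weights before re-optimizing the others appears in \citet{zhou}.
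Our telescoping argument for tiles is related to the pinning argument of \citet{anari} for parallel sampling.
That adaptive queries to a rotation-invariant matrix behave like a block Krylov method is due to \citet{chewi}; see \citet{derezinski} for its use on linear systems.
We prove the version that we need.
The quantizers of Section~\ref{sec:passes} use successive refinement \citep{equitz}, steered as in diffusion-based compression \citep{theis} by a discrete F\"ollmer drift \citep[see][]{lehec}.

\section{The TileKron Algorithm}

\subsection{Notation and Conventions}

Logarithms are natural and rates are in nats.
We write $|X|=\det X$ and $\|x\|_X^2=x^TXx$.
The arithmetic and geometric means of the eigenvalues of $X$ are $\AM(X)$ and $\GM(X)$.
For a set $F$ of entries, $\R^F$ is the space of vectors supported on $F$, and $X_{FF'}$ is a submatrix.
We set $\chi(x)=x-1-\log x$.
Constants in $\Oh(\cdot)$ are absolute, $\tilde\Oh(\cdot)$ hides logarithms of $1/\eps$ and of condition numbers, and arithmetic is exact.

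As in the works above, the weights are modeled as $w\sim\cN(0,I_N)$.
A \emph{quantizer} consists of an encoder and a decoder which share a random seed, independent of $w$ and $H$.
The encoder outputs a binary string from a prefix-free set, which may depend on the seed.
The decoder sees only the string and the seed, and outputs $v$.
Rate and distortion are
\[
R=\frac{\log 2}{N}\,\E[\text{length of the string}],
\qquad
D=\frac1N\,\E\|v-w\|_H^2 .
\]

We use the following standard fact about \emph{Chebyshev iteration}.
If $Y\preceq X\preceq\kappa Y$, then $\Oh(\sqrt\kappa\log(2/\eta))$ steps on a linear system with matrix $X$ multiply the $X$-norm of the error by at most $\eta$.
Each step applies $X$ and $Y^{-1}$ once.
Started at zero, the output is a fixed symmetric matrix times the right-hand side.
If $Y$ is a multiple of $I$, the Euclidean error shrinks by the same factor.

Throughout this section we assume
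\begin{equation}\label{eq:assume}
I\preceq H\preceq K\cdot I,
\qquad
A\otimes B\preceq H\preceq\kappa\cdot A\otimes B .
\end{equation}
The number $K$ may be very large, and it enters only through its logarithm.

\subsection{Tiles: Rounding in $2L-1$ Stages}

FastKron visits the $m+n-1$ anti-diagonals of $W$ in order.
For a general $H$, propagating the errors of one anti-diagonal requires solving a linear system, so we need far fewer stages.

We first rotate $W$ on both sides by independent Haar orthogonal matrices, and rotate $H,A,B$ accordingly.
This preserves (\ref{eq:assume}) and the law of $w$.
We then cut $W$ into $L\times L$ equal tiles.
The entries of tile $(I,J)$ have \emph{level} $I+J$.
Let $\cD_k$ be the set of entries of level $k$, and $F_k$ the set of entries of level greater than $k$.

Stage $k$ rounds all of $\cD=\cD_k$ at once, with no feedback inside $\cD$.
If the rounding error $\Delta\in\R^{\cD}$ is compensated optimally on $F=F_k$, the remaining loss is $\Delta^TS_k\Delta$, where
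\[
S_k=H_{\cD\cD}-H_{\cD F}H_{FF}^{-1}H_{F\cD},
\qquad I\preceq S_k\preceq KI .
\]
For a tile $\cT\subseteq\cD_k$, let $S_\cT$ be the corresponding diagonal block of $S_k$.
We will show that $L\approx\eps^{-1}\log K$ makes the omitted feedback negligible.
It also makes $\AM(S_\cT)/\GM(S_\cT)$ close to $1$ for most tiles, so one scale per tile suffices.

\subsection{Matrix-Free Error Propagation and Scales}
\label{sec:matrixfree}

Write $A\otimes B=G^TG$, where $G$ is a Kronecker product of two lower-triangular matrices.
The set $F=F_k$ is closed under moving down or right, so $G$ maps $\R^F$ onto itself.
Hence
\[
(A\otimes B)_{FF}=G_{FF}^TG_{FF},\qquad (G_{FF})^{-1}=(G^{-1})_{FF}.
\]
The inverse of $(A\otimes B)_{FF}$ can therefore be applied with $\Oh(mn(m+n))$ work, and it preconditions $H_{FF}$ to condition number $\kappa$.
Let $Y_k\approx H_{FF}^{-1}$ be the Chebyshev solver with $\eta^2=\eps/K$, and define the propagation map
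\[
C_k\colon\R^{\cD_k}\to\R^N,\qquad C_k\Delta=\Delta-Y_kH_{F\cD}\Delta .
\]
The exact solution $x=H_{FF}^{-1}H_{F\cD}\Delta$ satisfies $\|x\|_H^2\le K\|\Delta\|^2\le K\Delta^TS_k\Delta$.
Also $\|C_k\Delta\|_H^2=\Delta^TS_k\Delta+\|Y_kH_{F\cD}\Delta-x\|_H^2$.
Thus
\begin{equation}\label{eq:inexact}
S_k\preceq C_k^THC_k\preceq(1+\eps)S_k .
\end{equation}

The grid step of tile $\cT$ should be proportional to $\AM(S_\cT)^{-1/2}$, which we estimate by sampling.
Truncating the Chebyshev series of the square root gives a polynomial $p$ of degree $\Oh(\sqrt\kappa\log(e\kappa/\eps))$ with $x\le p(x)^2\le(1+\eps)x$ on $[1,\kappa]$.
For $g\sim\cN(0,I)$, the \emph{probe} $y=G^Tp(G^{-T}HG^{-1})g$ has covariance between $H$ and $(1+\eps)H$.
By (\ref{eq:inexact}), $C_k^Ty$ has covariance between $S_k$ and $(1+\eps)^2S_k$.
Four probes are enough, which gives Algorithm~\ref{alg:tile}.

\begin{algorithm}[h]
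\caption{TileKron}
\label{alg:tile}
\begin{algorithmic}
\State \textbf{Input:} $W$, $A$, $B$, the map $x\mapsto Hx$, tile count $L$, accuracy $\eps$, resolution $\gamma$
\State rotate $W,A,B,H$ using the seed, and draw independent probes $y_1,\dots,y_4$
\For{$k=2$ \textbf{to} $2L$}
  \For{tiles $\cT\subseteq\cD_k$ \textbf{in parallel}}
    \State $\hat a_\cT\gets\frac{L^2}{4N}\sum_{i=1}^4\|(C_k^Ty_i)_\cT\|^2$, rounded up to an integer power of $e^\eps$
    \State $\gamma_\cT\gets\gamma/\sqrt{\hat a_\cT}$
    \State $Z_\cT\gets\mathrm{round}(w_\cT/\gamma_\cT)$, \quad $\Delta_\cT\gets\gamma_\cT Z_\cT-w_\cT$
  \EndFor
  \State $w\gets w+C_k\Delta_{\cD_k}$ \Comment{compensate under the full Hessian}
\EndFor
\State \textbf{Output:} the $L^2$ numbers $\hat a_\cT$ and the entropy-coded matrix $Z\in\mathbb Z^{m\times n}$
\end{algorithmic}
\end{algorithm}

The decoder rescales the tiles of $Z$ and undoes the rotation.
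The following guarantee, in which $R$ includes the cost of the scales, is proved in Appendix~\ref{app:tile}.

\begin{theorem}\label{thm:tile}
Assume (\ref{eq:assume}).
Let $L$ divide $m$ and $n$, with $\log(eK)\le L\le\sqrt{\min(m,n)}$, and put $\eps=\log(eK)/L$.
Then TileKron uses $\Oh(L\sqrt\kappa\log(e\kappa K/\eps))$ Hessian--vector products and satisfies
\[
\limsup_{\gamma\to0}\;De^{2R}\le\frac{2\pi e}{12}\,|H|^{1/N}\,(1+\Oh(\eps)).
\]
\end{theorem}

\subsection{Computational Complexity}

Each stage applies $C_k$ once and $C_k^T$ four times, which gives the stated number of products.
Each product is accompanied by a constant number of matrix multiplications, for the rotation and the preconditioner.
Table~\ref{tab:cost} compares the costs.
Besides the Fisher matrix, the algorithm applies to any curvature model with a fast product.
For a sum of $r$ Kronecker products, for example, one product costs $\Oh(r\,mn(m+n))$.

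\begin{table}[h]
\caption{Costs for $m\asymp n$, where $q=\tilde\Oh(\sqrt\kappa/\eps)$. A matrix multiplication is one sequential step; setup and entropy coding are not counted as steps. The second row is not charged for its $n^2$ scales.}
\label{tab:cost}
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccccc@{}}
\hline
Algorithm & Mismatch & Products with $H$ & Other work & Memory & Steps\\
\hline
WaterKron via FastKron & $\Phi$ & $0$ & $n^3$ & $n^2$ & $n$\\
WaterSIC on $\vecop(W)$ & $1$ & $n^2$ & $n^6$ & $n^4$ & $n^2$\\
\textbf{TileKron} & $1+\eps$ & $q$ & $q\,n^3$ & $n^2$ & $q$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{The Optimal Number of Passes}
\label{sec:passes}

We now drop all restrictions on the storage format and on computation.
In a \emph{$(q,b)$-quantizer}, the encoder accesses $H$ in $q$ passes.
In each pass it submits at most $b$ vectors and receives their products with $H$.
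These vectors may depend in any measurable way on $w$, the seed and earlier answers.

\subsection{The Exact Tradeoff}

Let $\nu$ be a probability measure with infinite support in a compact interval of $(0,\infty)$.
Let $\Lambda_N$ be diagonal $N\times N$ matrices with spectrum in this interval, whose empirical spectral distributions converge to $\nu$.
We consider $H=U\Lambda_NU^T$ with $U$ orthogonal.
The quantizer may depend on $\Lambda_N$, but not on $U$.

Let $P_0=1,P_1,\dots$ be the orthonormal polynomials of $\nu$, and write $\hat f_j=\int fP_j\,d\nu$.
A \emph{schedule} is a sequence $T_0\ge\dots\ge T_q\ge0$, extended by $T_t=0$ for $t>q$.
For $\beta>0$ and $0\le k\le q$, define
\begin{equation}\label{eq:sk}
s_k=\min\Big\{\beta\int\lambda\,p(\lambda)^2\,d\nu+\sum_{j\ge1}\frac{\hat p_j^{\,2}}{T_{k+j}}\;:\;p\text{ a polynomial with }\hat p_0=1\Big\}.
\end{equation}
If $T_{k+j}=0$, we require $\hat p_j=0$ and omit the term.
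In particular $\deg p\le q-k$.
Finally, set
\begin{equation}\label{eq:P}
\cP_q(\beta)=\inf_T\Big\{\frac{s_0}{1+s_0T_0}+\sum_{k=0}^q\log\frac{1+s_kT_k}{1+s_kT_{k+1}}\Big\}.
\end{equation}
This is a minimization over $q+1$ numbers, and it involves only the first $2q+1$ moments of $\nu$.

\begin{theorem}\label{thm:exact}
Fix $q\ge0$ and $\beta>0$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $U$ is Haar distributed, then every sequence of $(q,o(N))$-quantizers satisfies $\liminf\,(2R+\beta D)\ge\cP_q(\beta)$, where $R$ and $D$ are averaged over $U$.
\item[(b)] For every $\eta>0$, there is a sequence of $(q,q+1)$-quantizers with $\limsup\,(2R+\beta D)\le\cP_q(\beta)+\eta$, uniformly in $U$.
\end{enumerate}
\end{theorem}

Quantizers can be mixed using the seed, so the achievable pairs $(R,D)$ form a convex set.
Hence the optimal rate at distortion $D$ is $\frac12\sup_{\beta>0}(\cP_q(\beta)-\beta D)$.

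The proof is in Appendix~\ref{app:exact}.
The optimal quantizer writes $v$ as a sum of $q+1$ codewords and makes one pass between consecutive codewords.
The number $T_k$ is the variance left for codewords $k,\dots,q$.
The error of codeword $k$ is corrected by a polynomial in $H$, whose $j$th coefficient becomes usable only $j$ passes later, when the variance left is $T_{k+j}$.
This delay explains (\ref{eq:sk}).
For the lower bound, each pass reveals a uniformly random new subspace, and correlating $v$ with that subspace costs rate.
The total cost turns out to match (\ref{eq:P}) exactly.

\subsection{The $q$-Pass Mismatch Factor}

Let $\GM(\nu)=\exp\int\log\lambda\,d\nu$.
With $s_k$ taken at $\beta=1$, define
\begin{equation}\label{eq:Phiq}
\Phi_q(\nu)=\frac1{\GM(\nu)}\;\inf_{T_1\ge\dots\ge T_q\ge0}\;\frac{s_0}{1+s_0T_1}\prod_{k=1}^q\frac{1+s_kT_k}{1+s_kT_{k+1}} .
\end{equation}

\begin{corollary}\label{cor:phi}
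In the setting of Theorem~\ref{thm:exact}(a), every sequence of $(q,o(N))$-quantizers with bounded rate satisfies $\liminf De^{2R}\ge\Phi_q(\nu)\GM(\nu)$.
The quantizers of Theorem~\ref{thm:exact}(b) approach this bound as $\beta\to\infty$ and $\eta\to0$.
\end{corollary}

For $q=0$ we recover the factor $\Phi$ of (\ref{eq:waterkron}) with $A\otimes B=I$.
For $q=1$, let $J$ be the $2\times2$ matrix $J_{ij}=\int\lambda P_iP_j\,d\nu$, where $i,j\in\{0,1\}$.
The expression under the infimum equals $J_{00}-J_{01}^2T_1/|I+T_1J|$, so
\[
\Phi_1(\nu)\GM(\nu)=J_{00}-\frac{J_{01}^2}{\tr J+2\sqrt{|J|}} .
\]

\subsection{Dependence on the Condition Number}

The next theorem is proved in Appendix~\ref{app:law}.

\begin{theorem}\label{thm:law}
There are absolute constants $c,C>0$ such that for all $q\ge1$ and $\kappa\ge2$:
\begin{enumerate}
\item[(a)] Some $\nu$ on $[1,\kappa]$ has $\Phi_q(\nu)\ge(1+\sqrt\kappa/q)^c$.
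\item[(b)] For all large $N$ and all sufficiently fine resolutions, there is a $(q,1)$-quantizer with $De^{2R}\le(1+\sqrt\kappa/q)^C\,|H|^{1/N}$ for every $H$ satisfying $I\preceq H\preceq\kappa I$.
\end{enumerate}
\end{theorem}

Thus, for small $\eps$, a rate gap of $\eps$ requires $\Omega(\sqrt\kappa/\eps)$ passes, even with batches of $o(N)$ vectors.
It is achieved with $\Oh(\sqrt\kappa/\eps)$ single products.
Since $I$ is a Kronecker product, part (a) also shows that the factor $\sqrt\kappa$ in Theorem~\ref{thm:tile} is needed by any quantizer that comes within a constant factor of the Shannon bound.

\subsection{Scope}

The lower bounds concern access through Hessian--vector products.
They do not cover encoders that exploit further structure, such as individual calibration samples.
The quantizers of this section use lattices of large dimension, and TileKron is the one meant for implementation.
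We take $H$ as given and do not address its statistical estimation.
We have not optimized constants or run experiments.

\appendix

\section{Error Bound for TileKron}
\label{app:tile}

Let $m'=m/L$ and $n'=n/L$, so that $m',n'\ge L$.
Let $z=x\otimes x'$, where $x\in\R^{n'}$ and $x'\in\R^{m'}$ are independent uniform unit vectors.
For a positive definite $S$ of size $m'n'$, define
\[
\psi(S)=\E_z\log z^TSz,\qquad g(S)=\log\GM(S),\qquad \phi(S)=\log\frac{\AM(S)}{\GM(S)} .
\]
We have $\psi\ge g$, because $\log z^TSz\ge z^T(\log S)z$ and $\E zz^T=I/(m'n')$.

\begin{lemma}\label{lem:product}
If $S$ has condition number at most $K$, then $\phi(S)\le33(\psi(S)-g(S))+\Oh(\eps)$.
\end{lemma}

\begin{proof}
For a uniform unit vector $x\in\R^r$ and $X\succeq0$,
\begin{equation}\label{eq:sphere}
\exp\E\log x^TXx\ge\AM(X)/4,\qquad \Var(x^TXx)\le2\|X\|^2/r .
\end{equation}
The first bound follows from concavity of the logarithm and $\E\log(rx_1^2)\ge\E\log\cN(0,1)^2>-\log4$.
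The second follows from the fourth moments of $x$.

Scale $S$ so that $\psi(S)=0$, and put $\delta=-g(S)$.
Split $S=S_1+S_2$, where $S_1$ is obtained by capping the eigenvalues at $32$.
Put $X_i=z^TS_iz$ and $a_i=\AM(S_i)$.
Geometric means are superadditive, so applying (\ref{eq:sphere}) once to each factor of $z$ gives
\[
1\ge e^{\E\log X_1}+e^{\E\log X_2}\ge\GM(S_1)+a_2/16 .
\]
Since $\log\lambda\le\log\min(\lambda,32)+(\lambda-32)_+/32$, we get $-\delta\le\log\GM(S_1)+a_2/32\le-a_2/32$.
Thus $a_2\le32\delta$.

Suppose $a_1>1$.
We have $X_1/a_1\ge1/K$, and for $y\ge1/K$,
\[
\chi(y)=(y-1)^2\int_0^1\frac{t\,dt}{1-t+ty}\le(y-1)^2\int_0^1\min\Big(K,\frac1{1-t}\Big)dt=(y-1)^2\log(eK).
\]
As $\E\log X_1\le0$, this gives $\log a_1\le\E\chi(X_1/a_1)\le\log(eK)\Var X_1$.
By (\ref{eq:sphere}) and conditioning on $x$, $\Var X_1=\Oh(1/L)$.
Hence $\max(\log a_1,0)=\Oh(\eps)$ in all cases.
Finally, $\phi(S)=\log(a_1+a_2)+\delta\le\max(\log a_1,0)+a_2+\delta$.
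\end{proof}

Write $\avg$ for the average over the $L^2$ tiles.

\begin{lemma}\label{lem:tiles}
In expectation over the rotation,
\[
\E\avg\phi(S_\cT)=\Oh(\eps),\qquad \E\avg\log\AM(S_\cT)\le\tfrac1N\log|H|+\Oh(\eps).
\]
\end{lemma}

\begin{proof}
We have $|H|=\prod_k|S_k|$, and Fischer's inequality gives $|S_k|\le\prod_{\cT\subseteq\cD_k}|S_\cT|$.
Hence $\avg g(S_\cT)\ge\frac1N\log|H|$.
By Lemma~\ref{lem:product} and $\log\AM\le\psi+\phi$, it suffices to prove
\begin{equation}\label{eq:pin}
\E\avg\psi(S_\cT)\le\tfrac1N\log|H|+2\eps .
\end{equation}

Identify an entry $f$ with its basis vector.
For $f\notin F$, let
\[
\pi(f\mid F)=\min_{x\in\R^F}\|f+x\|_H^2\in[1,K].
\]
This decreases as $F$ grows.
For $f$ in tile $\cT=(I,J)$, put
\[
\alpha_{I,J}=\E\log\pi(f\mid F_{I+J}),\qquad \alpha'_{I,J}=\E\log\pi(f\mid F_{I+J-1}\setminus\{f\}).
\]
The law of $H$ is invariant under rotations of the rows and of the columns, so these numbers do not depend on the choice of $f$ in the tile.
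Rotations within row group $I$ and within column group $J$ preserve $\R^{F_{I+J}}$.
Averaging over them shows $\alpha_{I,J}=\E\psi(S_\cT)$.

Order the entries by level.
Then $|H|$ is the product over all $f$ of $\pi(f\mid\text{later entries})$.
Therefore $\avg\alpha'\le\frac1N\log|H|$.

Let $I,J\ge2$.
Swap the row of $f$ with a row of group $I-1$, and the column of $f$ with a column of group $J-1$.
This moves $f$ to tile $(I-1,J-1)$.
Every other entry loses at most one level.
So the image of $F_{I+J-1}\setminus\{f\}$ is contained in $F_{I+J-2}$, and hence
\[
\alpha_{I-1,J-1}\le\alpha'_{I,J}.
\]
Sum this over $I,J\ge2$.
Each side misses $2L-1$ tiles, and all terms lie in $[0,\log K]$.
Thus $\avg\alpha\le\avg\alpha'+2\log(K)/L$, which proves (\ref{eq:pin}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tile}]
\textbf{Scales.}
Condition on the rotation, fix a tile, and put $a=\AM(S_\cT)$ and $r=4m'n'$.
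By Section~\ref{sec:matrixfree}, $\hat a_\cT$ can be coupled with
\[
X=y^T(I_4\otimes S_\cT)\,y/r,\qquad y\sim\cN(0,I_r),
\]
so that $X\le\hat a_\cT\le e^{3\eps}X$.
The variable $X/a$ is a convex combination of normalized chi-square variables with four degrees of freedom, so $\E[a/X]\le2$.

For a uniform unit vector $x\in\R^r$ and $Y\succ0$, the volume formula for an ellipsoid gives $\E(x^TYx)^{-r/2}=|Y|^{-1/2}$.
Jensen's inequality then gives $\E(x^TYx)^{-1}\le1/\GM(Y)$.
Since $\E[r/\|y\|^2]=r/(r-2)\le1+\eps$, we also have $\E[a/X]\le(1+\eps)e^{\phi(S_\cT)}$.
Using $\min(2,e^\phi)\le1+2\phi$, we conclude
\begin{equation}\label{eq:scales}
\E\,\hat a_\cT\le e^{3\eps}a,\qquad \E[a/\hat a_\cT]\le(1+\eps)\min\big(2,\,1+2\phi(S_\cT)\big).
\end{equation}

\textbf{Distortion.}
Condition on the rotation and the scales, which are independent of the rotated input $w$.
The total error is $v-w=\sum_kC_k\Delta_{\cD_k}=:C\Delta$.
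The matrix $C$ is unit triangular when entries are ordered by level.
Hence $v$ is the unique grid point for which $C^{-1}(v-w)$ lies in the half-open box of rounding errors.
So the image of this box under $C$ is a fundamental domain of the grid.

As $\gamma\to0$, the law of $w$ modulo the grid tends to uniform in total variation.
Thus $\Delta/\gamma$ tends to a vector of independent centered uniform variables, with variances $1/(12\hat a_\cT)$.
Also $\|C\Delta\|_H^2\le4LK\|\Delta\|^2$ and $\E[1/\hat a_\cT]<\infty$, so dominated convergence applies.
By (\ref{eq:inexact}), (\ref{eq:scales}) and Lemma~\ref{lem:tiles},
\[
\lim_{\gamma\to0}\frac D{\gamma^2}\le\frac{1+\eps}{12}\,\E\avg\frac{\AM(S_\cT)}{\hat a_\cT}\le\frac{1+\Oh(\eps)}{12}.
\]

\textbf{Rate.}
Write the exponent of each $\hat a_\cT$ in signed unary.
By (\ref{eq:scales}), $\E|\log\hat a_\cT|\le\log\E(\hat a_\cT+1/\hat a_\cT)=\Oh(\log(eK))$.
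So all scales together take $\Oh(L^3)=\Oh(\eps N)$ bits in expectation.

Encode $v$ with a Shannon code for the standard Gaussian density restricted to the grid.
For an entry of tile $\cT$, the normalizing sum is at most $1+1/\gamma_\cT$.
Since $\E\|v\|^2\to N$,
\[
\limsup_{\gamma\to0}\,(2R+\log\gamma^2)\le\log(2\pi e)+\E\avg\log\hat a_\cT+\Oh(\eps).
\]
By (\ref{eq:scales}) and Lemma~\ref{lem:tiles}, the right side is at most $\log(2\pi e)+\frac1N\log|H|+\Oh(\eps)$.
Combining this with the distortion bound proves the theorem.
\end{proof}

\section{Proof of the Exact Tradeoff}
\label{app:exact}

\subsection{Lower Bound}

We track the subspaces known to the encoder.
Put $\cK_{-1}=\{0\}$ and $\cK'_0=\mathrm{span}(w)$.
For $0\le t<q$, let $\cK_t$ be spanned by $\cK_t'$ and the queries of pass $t+1$, and let $\cK'_{t+1}=\cK_t+H\cK_t$.
Finally, let $\cK_q=\cK_q'+\mathrm{span}(v)$.
All of these spaces have dimension $o(N)$.

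Let $\cF_{-1}$ be generated by the seed, $\cF_0$ by $\cF_{-1}$ and $w$, and $\cF_t$ by $\cF_{t-1}$ and $H|_{\cK_{t-1}}$.
Then $\cF_t$ contains everything the encoder knows after $t$ passes, and $\cK_t$ is $\cF_t$-measurable.
Write $\Gamma(\cK)$ for the group of orthogonal maps that fix $\cK$ pointwise.

\begin{lemma}\label{lem:inv}
For $0\le t\le q$, the law of $H$ given $\cF_t$ is invariant under conjugation by $\Gamma(\cK_t')$.
Given $\cF_{t-1}$ and its own dimension, $\cK_t'\ominus\cK_{t-1}$ is a uniformly random subspace of $\cK_{t-1}^\perp$.
\end{lemma}

\begin{proof}
Both claims are clear for $t=0$.
For $t\ge1$, condition on $\cF_{t-1}$.
By induction we may write $H=OH_0O^T$, where $O$ is Haar in $\Gamma(\cK_{t-1})$ and independent of $H_0$.
Then $H|_{\cK_{t-1}}=O\,H_0|_{\cK_{t-1}}$, which gives the second claim.
Given $H_0$ and $H|_{\cK_{t-1}}$, the matrix $O$ is uniform on a coset of the stabilizer of $H|_{\cK_{t-1}}$.
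This stabilizer is $\Gamma(\cK_t')$, which gives the first claim.
\end{proof}

For $y\in\R^N$, define (with $0/0=1$)
\[
\Xi(y)=\prod_{t=0}^q\frac{\dist(y,\cK_{t-1})^2}{\dist(y,\cK_t')^2}\ \ge1 .
\]

\begin{lemma}\label{lem:rate}
For every fixed $\eta\in(0,1)$, we have $2R\ge(1-\eta)\,\E\log\Xi(v)-o(1)$.
\end{lemma}

\begin{proof}
Fix the seed and a codeword $y$, and put $\alpha=(1-\eta)N/2$.
Condition on $\cF_{t-1}$ and $\dim\cK_t'$.
By Lemma~\ref{lem:inv}, the $t$th factor of $\Xi(y)$ is either $1$ or the reciprocal of a $\mathrm{Beta}(a,a')$ variable, with $a=N/2-o(N)$ and $a'=o(N)$.
In terms of the beta function, its $\alpha$th moment is
\[
\frac{\mathrm B(a-\alpha,a')}{\mathrm B(a,a')}\le\Big(\frac a{a-\alpha-1}\Big)^{a'}=e^{o(N)} .
\]
Iterating over $t$ gives $\E\,\Xi(y)^\alpha\le e^{o(N)}$, uniformly in $y$.
Let $\ell(y)$ be the length in nats of the shortest string that decodes to $y$.
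By Kraft's inequality,
\[
\E\big[e^{-\ell(v)}\Xi(v)^\alpha\big]\le\sum_ye^{-\ell(y)}\,\E\,\Xi(y)^\alpha\le e^{o(N)}.
\]
Now apply Jensen's inequality and average over the seed.
\end{proof}

Next we introduce coordinates.
Let the columns of $E_k$ be an $\cF_k$-measurable orthonormal basis of $\cK_k\ominus\cK_k'$, and let $E_*=w/\|w\|$.
From now on $k$ ranges over $\{*,0,\dots,q\}$, and $*$ counts as $0$ in expressions such as $k+j$.
By induction, $\cK_t$ is spanned by the columns of $P_j(H)E_k$ with $k+j\le t$.
The space $\cK_t'$ is spanned by the same columns without those of $E_t$.

For coefficient vectors $c=(c_{kj})_{k+j\le q}$, put
\[
x(c)=\sqrt N\sum_{k,j}P_j(H)E_kc_{kj},\qquad p_k=\sum_jc_{kj}P_j .
\]

\begin{lemma}\label{lem:krylov}
For every fixed $\eta>0$, with probability tending to $1$, all $c$ satisfy
\[
(1-\eta)\|c\|^2\le\frac{\|x(c)\|^2}N\le(1+\eta)\|c\|^2,
\qquad
\frac{\|x(c)\|_H^2}N\ge(1-\eta)\sum_k\int\lambda\|p_k\|^2d\nu .
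\]
\end{lemma}

\begin{proof}
There are boundedly many pairs $(k,j)$, and $\nu$ is supported away from $0$.
So it suffices to show, for each fixed polynomial $f$, that
\[
\Big\|E_k^Tf(H)E_l-\mathbf 1_{k=l}\Big(\int f\,d\nu\Big)I\Big\|\to0\quad\text{in probability}.
\]
For $k=l=*$ this is concentration on the sphere.
Otherwise assume $k\ne*$, and $l=*$ or $l\le k$.
Condition on $\cF_k$, and replace $H$ by $OHO^T$ with $O$ Haar in $\Gamma(\cK_k')$, as Lemma~\ref{lem:inv} allows.
This replaces $E_k$ by $O^TE_k$, a uniformly random orthonormal frame in $(\cK_k')^\perp$ that is independent of $H$.
For $l\ne k$ it leaves $E_l$ unchanged.

The matrix $f(H)$ has bounded norm, and its normalized trace on $(\cK_k')^\perp$ tends to $\int f\,d\nu$.
By concentration on the sphere, each fixed quadratic form (if $l=k$) or bilinear form (if $l\ne k$) deviates from its limit by a given constant with probability $e^{-\Omega(N)}$.
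A union bound over nets of size $e^{o(N)}$ finishes the proof.
\end{proof}

Now write $v=x(c)$, and for $0\le t\le q$ put
\[
\rho_t=\sum_{k+j\ge t}\|c_{kj}\|^2,\qquad n_t=\|c_{t0}\|^2,\qquad\rho_t'=\rho_{t+1}+n_t,
\]
where $\rho_{q+1}=0$.
On the event of Lemma~\ref{lem:krylov}, $N\rho_t$ and $N\rho_t'$ equal $\dist(v,\cK_{t-1})^2$ and $\dist(v,\cK_t')^2$, up to factors $1\pm\eta$.
The following deterministic inequality is the central step.
It extracts a schedule from an arbitrary output.

\begin{lemma}\label{lem:key}
For all $c$ and all $\bar w\in\R$,
\[
\sum_{t:\,\rho_t>0}\log\frac{\rho_t}{\rho_t'}+\beta\int\lambda\Big((p_*-\bar w)^2+\sum_{k=0}^q\|p_k\|^2\Big)d\nu\ \ge\ \min(1,\bar w^2)\,\cP_q(\beta).
\]
\end{lemma}

\begin{proof}
If $c=0$, use the schedule $T=0$.
Otherwise let $r$ be the last index with $\rho_r>0$.
We may assume $\rho_r'>0$, since otherwise the left side is infinite.
Define a schedule by
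\[
T_0=\rho_0,\qquad
\frac1{T_{t+1}}=\frac1{T_t}+\frac1{\rho_{t+1}}-\frac1{\rho_t'}\quad(t<r),\qquad
T_t=0\quad(t>r).
\]
It is nonincreasing because $\rho_{t+1}\le\rho_t'$.
Put $\mu_{-1}=0$ and $\mu_t=1/\rho_t'-1/T_t$ for $0\le t\le r$.
Then $\mu_{t-1}=1/\rho_t-1/T_t$, so $\mu_t\ge\mu_{t-1}\ge0$.
Moreover,
\begin{equation}\label{eq:mu}
1+\mu_tT_t=T_t/\rho_t',\qquad 1+\mu_{t-1}T_t=T_t/\rho_t\qquad(0\le t\le r).
\end{equation}

Consider the concave functions
\[
f_t(s)=\log\frac{1+sT_t}{1+sT_{t+1}}-sn_t\qquad(s\ge0).
\]
By (\ref{eq:mu}), $f_t'(\mu_t)=\rho_t'-\rho_{t+1}-n_t=0$; this also holds for $t=r$.
Hence $f_t(\mu_t)\ge f_t(s_t)$.
Two telescoping sums, both from (\ref{eq:mu}), give
\[
\sum_{t=0}^r\log\frac{1+\mu_tT_t}{1+\mu_tT_{t+1}}=\sum_{t=0}^r\log\frac{\rho_t}{\rho_t'},
\qquad
\sum_{t=0}^r\frac{\rho_t-\rho_t'}{T_t}=\sum_{t=0}^r(\mu_t\rho_t'-\mu_{t-1}\rho_t)=\sum_{t=0}^r\mu_tn_t .
\]
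The difference $\rho_t-\rho_t'$ is the sum of $\|c_{kj}\|^2$ over $k+j=t$, excluding $c_{t0}$.
Therefore
\[
\sum_{t=0}^r\log\frac{\rho_t}{\rho_t'}=\sum_{t=0}^r\big(f_t(\mu_t)+\mu_tn_t\big)\ \ge\ \sum_{t=0}^rf_t(s_t)+\frac{c_{*0}^2}{T_0}+\sum_k\sum_{j\ge1}\frac{\|c_{kj}\|^2}{T_{k+j}} .
\]

Add the integral, and apply (\ref{eq:sk}) to each coordinate of each $p_k$, $k\ge0$, and to $p_*-\bar w$.
Index $k\ge0$ contributes at least $s_kn_k$, which cancels the linear term of $f_k(s_k)$.
Index $*$ contributes at least
\[
\frac{c_{*0}^2}{T_0}+s_0(c_{*0}-\bar w)^2\ge\frac{\bar w^2s_0}{1+s_0T_0}.
\]
The terms of (\ref{eq:P}) with $k>r$ vanish, and all terms are nonnegative.
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Put $\bar w=\|w\|/\sqrt N$.
The coefficients of $v-w$ are those of $v$, with $c_{*0}$ replaced by $c_{*0}-\bar w$.
By Lemmas~\ref{lem:krylov} and~\ref{lem:key}, with probability tending to $1$,
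\[
\log\Xi(v)+\frac{\beta\,\|v-w\|_H^2}{(1-\eta)N}\ge(1-\eta)\cP_q(\beta)-(q+1)\log\frac{1+\eta}{1-\eta}.
\]
The left side is always nonnegative.
Take expectations, apply Lemma~\ref{lem:rate}, and let $\eta\to0$.
\end{proof}

\subsection{Upper Bound}

We use the following result of \citet{zamir}.
There are lattices in $\R^r$, $r=1,2,\dots$, such that the uniform distribution on the Voronoi cell has covariance $I_r$ and the cell volume satisfies $\mathrm{vol}^{2/r}\to2\pi e$.

Fix $\eta'>0$.
For large $N$, take such a lattice $\mathcal L\subset\R^N$, or a product of lower-dimensional ones, with $\mathrm{vol}^{2/N}\ge2\pi e\cdot e^{-\eta'}$.
Let $d$ be uniform on its cell and part of the seed.
Let $Q_\sigma(x)$ be the point of $\sigma(\mathcal L+d)$ nearest to $x$.
Then $Q_\sigma(x)=x+\sigma\xi$, where $\xi$ is independent of $x$ and has mean $0$ and covariance $I$.

Encode this point with a Shannon code for the $\cN(0,\tau I)$ density restricted to $\sigma(\mathcal L+d)$.
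The normalizing sum has mean $1/(\sigma^N\mathrm{vol})$.
By Jensen's inequality, twice the expected length is at most
\[
\E\|x\|^2/\tau+N\chi(\sigma^2/\tau)+N\eta'+2\log2 .
\]

Given a schedule, put $\tau_t=T_t-T_{t+1}$.
A \emph{refinement quantizer} outputs
\[
v=\sum_tv_t,\qquad v_t=Q_{\sigma_t}(\tau_tu_t)=\tau_tu_t+\sigma_t\xi_t .
\]
Here $u_t$ is computed from $w,\xi_0,\dots,\xi_{t-1}$.
Stage $t$ uses a fresh dither and coding variance $\tau_t$, and is skipped if $\tau_t=0$.
For a fixed number of stages, any $\eta>0$ and large $N$, we thus have
\begin{equation}\label{eq:refine}
2R\le\sum_t\Big(\frac{\tau_t}N\E\|u_t\|^2+\chi(\sigma_t^2/\tau_t)\Big)+\eta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Fix a schedule.
Let $p_k=\sum_j\hat p_{kj}P_j$ now denote the minimizer in (\ref{eq:sk}), and set
\[
\sigma_k^2=\tau_k\frac{1+s_kT_{k+1}}{1+s_kT_k},\qquad a_k=\frac{\sigma_k}{1+s_kT_{k+1}},\qquad a_*=-\frac1{1+s_0T_0}.
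\]
Define
\[
u_t=a_*\Big(-s_0w+\sum_{j=1}^t\frac{\hat p_{0j}}{T_j}P_j(H)w\Big)
+\sum_{k=0}^{t-1}a_k\Big(-s_k\xi_k+\sum_{j=1}^{t-k}\frac{\hat p_{kj}}{T_{k+j}}P_j(H)\xi_k\Big).
\]
Pass $t$ takes place just before stage $t$.
It extends the Krylov sequences of $w,\xi_0,\dots,\xi_{t-1}$ by one step each, so it has at most $q+1$ queries.

Since $\sum_{t\ge i}\tau_t=T_i$, $\sigma_k-a_ks_kT_{k+1}=a_k$ and $-a_*s_0T_0-1=a_*$, the error is
\[
v-w=a_*\,p_0(H)w+\sum_{k=0}^qa_k\,p_k(H)\xi_k .
\]
The vectors $w,\xi_0,\dots,\xi_q$ are independent with mean $0$ and covariance $I$.
Also $\frac1N\tr f(H)\to\int f\,d\nu$ for every polynomial $f$, uniformly in $U$.
By (\ref{eq:sk}),
\[
\beta D+\sum_t\frac{\tau_t}N\E\|u_t\|^2\ \to\ a_*^2(s_0+s_0^2T_0)+\sum_{k=0}^qa_k^2(s_k+s_k^2T_{k+1}).
\]
The first term is $s_0/(1+s_0T_0)$.
The $k$th term is $1-\sigma_k^2/\tau_k$ if $\tau_k>0$, and $0$ otherwise.
Adding $\chi(\sigma_k^2/\tau_k)$ turns it into $\log(\tau_k/\sigma_k^2)$, which is the $k$th term of (\ref{eq:P}).
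Now use (\ref{eq:refine}) with a nearly optimal schedule.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phi}]
Substitute $T/\beta$ for $T$ in (\ref{eq:P}).
With $s_k$ taken at $\beta=1$ and $x=1+s_0T_0$, the expression becomes
\[
\frac{\beta s_0}x+\log x-\log(1+s_0T_1)+\sum_{k=1}^q\log\frac{1+s_kT_k}{1+s_kT_{k+1}} .
\]
No $s_k$ depends on $T_0$.
The first two terms are at least $1+\log(\beta s_0)$, with equality at $x=\beta s_0$, which is feasible for large $\beta$.
Hence $\cP_q(\beta)\ge1+\log(\beta\,\Phi_q(\nu)\GM(\nu))$, and the difference tends to $0$ as $\beta\to\infty$.

For the lower bound, pass to a subsequence on which $R$ and $D$ converge.
We may assume that the limit of $D$ is finite, and it is positive by the Shannon bound.
Take $\beta$ to be its reciprocal.
For the upper bound, use $\beta D\ge1+\log(\beta D)$.
\end{proof}

\section{Pass Complexity Proofs}
\label{app:law}

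\subsection{Proof of Theorem~\ref{thm:law}(a)}

Both hard spectra come from the following consequence of the Hahn--Banach and Riesz theorems.
Suppose that a linear functional on a space of polynomials is bounded by $M\max|p|$ over a compact interval.
Then it is bounded by $M\int|p|\,d\omega$ for some probability measure $\omega$ on that interval.
Below, $c$ denotes positive absolute constants, and $\beta=1$.

\medskip\noindent\textbf{Many Passes.}
We construct $\nu$ with
\begin{equation}\label{eq:many}
\log\Phi_q(\nu)\ge c\min(1,\sqrt\kappa/q).
\end{equation}
Let $r=\lfloor\sqrt{\kappa-1}/10\rfloor$.
For $\deg p\le r$, Markov's inequality for polynomials gives $|p(2)-p(1)|\le\frac1{50}\max_{[1,\kappa]}|p|$.
Choose $\omega$ accordingly, and put
\[
\nu=\tfrac14\big(\delta_1+\delta_2+\omega+\mathrm{Unif}[1,\kappa]\big).
\]

Fix a schedule with $T_0>2$.
For each $k$, put
\[
h=\frac{s_k}{1+s_kT_{k+1}},\qquad g(\lambda)=\frac\lambda{1+\lambda T_{k+1}},\qquad
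d_k=\log(1+\tau_kh)-\int\log(1+\tau_kg)\,d\nu .
\]
The integrals telescope to $\int\log(1+\lambda T_0)\,d\nu$.
So $\log\Phi_q(\nu)$ is the infimum over $T_1,\dots,T_q$ of $\lim_{T_0\to\infty}\sum_kd_k$.
It suffices to bound $\sum_kd_k$ from below.

We first claim that
\begin{equation}\label{eq:delay}
h\ge\int g\,d\nu+\sum_{j\ge1}(T_{k+1}-T_{k+j})\,\hat g_j^{\,2}.
\end{equation}
Let $f$ be the minimizer in (\ref{eq:sk}), divided by $1+s_kT_{k+1}$.
Then $T_{k+1}h=1-\hat f_0$ and
\[
h=\int\lambda f^2d\nu+\sum_{j\ge1}\frac{\hat f_j^{\,2}}{T_{k+j}}+T_{k+1}h^2 .
\]
Insert the three bounds
\[
\lambda f^2\ge2fg-g^2/\lambda,\qquad
\hat f_j^{\,2}/T_{k+j}\ge-2\hat f_j\hat g_j-T_{k+j}\hat g_j^{\,2},\qquad
h^2\ge2h\hat g_0-\hat g_0^{\,2}.
\]
The terms containing $f$ cancel.
Then $g^2/\lambda=g-T_{k+1}g^2$ and Parseval's identity give (\ref{eq:delay}).

By (\ref{eq:delay}), $d_k$ is at least the Jensen gap $\log\int(1+\tau_kg)\,d\nu-\int\log(1+\tau_kg)\,d\nu\ge0$.
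Averaging the values at the atoms $1$ and $2$ shows that this gap is at least $\frac12\log\cosh(y/2)$, where
\[
y=\log\frac{1+\tau_kg(2)}{1+\tau_kg(1)}=\int_{T_{k+1}}^{T_k}\frac{dT}{(1+T)(1+2T)} .
\]
So the gap is at least $c\min(\tau_k,1)^2$ whenever $T_{k+1}\le2$.
If some such $k$ has $\tau_k\ge1/3$, we are done.
Otherwise the indices with $T_{k+1}\in[1,2]$ form an interval $\mathcal I$ of at most $q$ elements, with $\sum_{k\in\mathcal I}\tau_k\ge2/3$.

For $k\in\mathcal I$ we have $0<g\le1$ and $g(2)-g(1)\ge1/15$.
Suppose $\deg p\le r$ and $\|g-p\|_{L^2(\nu)}=\eta$.
The choice of $\omega$ gives $\frac1{15}-4\eta\le\frac1{50}(1+2\eta)$, so $\eta\ge10^{-2}$.
Hence $\sum_{j>r}\hat g_j^{\,2}\ge10^{-4}$.
Using this in (\ref{eq:delay}) and adding the Jensen gap, we obtain
\[
d_k\ge c\,\tau_k^2+c\,\tau_k(T_{k+1}-T_{k+r+1})=c\,\tau_k(\tau_k+\dots+\tau_{k+r}).
\]
Split $\mathcal I$ into at most $\lceil q/(r+1)\rceil$ runs of at most $r+1$ consecutive indices.
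Each run contributes at least $c(\sum_{\text{run}}\tau_k)^2/2$.
By Cauchy--Schwarz, $\sum_kd_k\ge c/\lceil q/(r+1)\rceil$, which proves (\ref{eq:many}).

\medskip\noindent\textbf{Few Passes.}
Suppose $a:=\kappa/(2q^2)\ge2$.
For $\deg p\le q$, the extremal growth of Chebyshev polynomials gives $|p(1)|\le\cosh(2)\max_{[a,\kappa]}|p|$.
Choose $\omega$ on $[a,\kappa]$ with $|p(1)|\le4\int|p|\,d\omega$, and put
\[
\nu=\tfrac13\delta_1+\frac a{3\lambda}\,\omega+\theta\,\mathrm{Unif}[a,2a],
\]
where $\theta\in[\frac13,\frac23]$ makes the total mass $1$.
Then $p(1)^2\le\frac{48}a\int\lambda p^2d\nu$, and so $\int p^2d\nu\le\frac{17}a\int\lambda p^2d\nu$.
Hence all $s_k\ge a/17$.

Every factor in (\ref{eq:Phiq}) is nondecreasing in its $s_k$, and the product telescopes when the $s_k$ are equal.
Thus $\Phi_q(\nu)\GM(\nu)\ge a/17$.
The part of $\nu$ on $[a,\kappa]$ has mass $2/3$ and conditional mean at most $3a$, so $\GM(\nu)\le(3a)^{2/3}$.
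Therefore $\Phi_q(\nu)\ge a^{1/3}/36$.
This proves part (a) when $\sqrt\kappa/q$ exceeds a large constant, and (\ref{eq:many}) covers the remaining range. \qed

\subsection{Proof of Theorem~\ref{thm:law}(b)}

We first show that for $\eps\in(0,1]$, a total of $\Oh(\sqrt\kappa/\eps)$ products gives $De^{2R}\le e^{\Oh(\eps)}|H|^{1/N}$.
Rescale the source so that $w\sim\cN(0,T_0I)$.
This multiplies $D$ by $T_0$, and fine resolution means large $T_0$.

\medskip\noindent\textbf{Schedule.}
Let $L=\lceil4\kappa^{1/4}/\eps\rceil$.
Let $y_0<\dots<y_L$ be equally spaced from $\kappa^{-1/4}$ to $1$; the spacing $h$ is at most $\eps y_0/4$.
Put $\zeta_k=y_k^{-4}$ and $\delta_k=\log(\zeta_k/\zeta_{k+1})\le4h/y_k\le1$.
Since $\sum_{k<L}y_k^{-2}\le2\sum_{k<L}(y_ky_{k+1})^{-1}=2L/y_0$, we have
\begin{equation}\label{eq:sums}
\sum_{k<L}\sqrt{\zeta_k}=\Oh(\sqrt\kappa/\eps),\qquad\sum_{k<L}\delta_k^2\le8\eps .
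\end{equation}
The function $\zeta(T)=(1+\kappa T)/(1+T)$ bounds the condition number of $I+TH$.
For $k\ge1$, define $T_k$ by $\zeta(T_k)=\zeta_k$, so that $T_L=0$.
Put
\[
\Pi_k=(H^{-1}+T_kI)^{-1},\qquad
\Theta_k=I+\tau_k\Pi_{k+1}=(I+T_kH)(I+T_{k+1}H)^{-1},\qquad
\theta_k=\frac{1+T_k}{1+T_{k+1}} .
\]
Then $\theta_kI\preceq\Theta_k\preceq e^{\delta_k}\theta_kI$.

\medskip\noindent\textbf{Quantizer.}
Use a refinement quantizer with stages $k=0,\dots,L-1$ and $\sigma_k^2=\tau_k/\theta_k$.
Let $x_k=w-\sum_{t<k}v_t$ be the residual.
The vector $u_k$ is meant to track $\Pi_kx_k$.
Start with $u_0=w/T_0$.
To obtain $u_{k+1}$, run Chebyshev iteration on the system
\[
(I+T_{k+1}H)\,u=Hx_{k+1},\qquad\text{starting from}\quad u_k^+=u_k-\frac{\sigma_k\xi_k}{1+T_{k+1}},
\]
for enough steps to shrink the Euclidean error by a factor of $4$.
This takes $\Oh(\sqrt{\zeta_{k+1}})$ products.
By (\ref{eq:sums}), the total is at most $C_1\sqrt\kappa/\eps$ for an absolute constant $C_1\ge1$.

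\medskip\noindent\textbf{Tracking Error.}
Let $z_k=\Pi_kx_k-u_k$ and $\ell_k=\tau_k\theta_k\E\|z_k\|^2/N$.
Since $\|\Pi_0-I/T_0\|\le T_0^{-2}$, we have $\ell_0\to0$ as $T_0\to\infty$.
Using $\Theta_k\Pi_k=\Pi_{k+1}$, the starting error of the next solve is
\[
\Pi_{k+1}x_{k+1}-u_k^+=\Theta_kz_k-\frac{\sigma_k}{\tau_k}(\Theta_k-\theta_kI)\,\xi_k .
\]
Its expected squared norm is at most $Ne^2(\theta_k/\tau_k)(\ell_k+\delta_k^2)$.
Moreover,
\[
\frac{\tau_{k+1}\theta_{k+1}\theta_k}{\tau_k}=\frac{\zeta(T_{k+1})-\zeta(T_{k+2})}{\zeta(T_k)-\zeta(T_{k+1})}\le1
\]
for large $T_0$, because $\zeta_k$ is decreasing and strictly convex in $k$.
Since $e^2/16<1/2$, we get $\ell_{k+1}\le\frac12(\ell_k+\delta_k^2)$.
Hence $\sum_k\ell_k\le2\ell_0+8\eps$.

\medskip\noindent\textbf{Total Cost.}
Completing the square in $u_k$ gives
\[
\tau_k\E\|u_k\|^2+\E\|x_{k+1}\|_{\Pi_{k+1}}^2=\E\|x_k\|_{\Pi_k}^2+\tau_k\E\|z_k\|_{\Theta_k}^2+\sigma_k^2\tr\Pi_{k+1}.
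\]
Here $\tau_k\E\|z_k\|^2_{\Theta_k}\le eN\ell_k$.
We also have
\[
\sigma_k^2\tr\Pi_{k+1}+N\chi(1/\theta_k)=\log|\Theta_k|+\tr\chi(\Theta_k/\theta_k)\le\log|\Theta_k|+N\delta_k^2 .
\]
Sum over $k$, using $\Pi_L=H$, $\prod_k\Theta_k=I+T_0H\preceq(1+T_0)H$ and $\E\|w\|^2_{\Pi_0}\le N$.
By (\ref{eq:refine}) with $\eta=\eps$, for large $T_0$,
\[
2R+D\le1+\log(1+T_0)+\tfrac1N\log|H|+\Oh(\eps).
\]
Now use $D\ge1+\log D$ and undo the rescaling.
This gives $De^{2R}\le e^{\Oh(\eps)}|H|^{1/N}$.

\medskip\noindent\textbf{All Values of $q$.}
If $q\ge C_1\sqrt\kappa$, take $\eps=C_1\sqrt\kappa/q$.
If $2C_1\le q<C_1\sqrt\kappa$, put $\mu=2C_1^2\kappa/q^2$, and run the quantizer with $\eps=1$ on $(H+\mu I)/(1+\mu)$.
The spectrum of this matrix lies in $[1,q^2/C_1^2]$, so $q$ products suffice.
Since $H\preceq H+\mu I\preceq(1+\mu)H$, we lose a factor of $\Oh(1+\mu)$.
If $q<2C_1$, a single stage with no products loses a factor of $\Oh(\kappa)$.
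In each case the factor is at most $(1+\sqrt\kappa/q)^C$. \qed

\end{document}
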